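# Local Improvement for Inaccurate Quasi-Newton Methods: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the local improvement theorem of Dennis and Walker, with its original hypotheses and constants. The theorem concerns a bounded-deterioration quasi-Newton method started near a regular zero, at which the Jacobian satisfies a Hölder condition, with a good enough initial matrix. It guarantees q-linear improvement for as long as the errors in the function values, updates, linear solves and additions obey explicit bounds. The proof rests on two vector identities for a single step and one scalar recurrence for the whole iteration. No perturbed inverse is expanded or estimated.

**Key words**

quasi-Newton methods, bounded deterioration, local improvement, rounding errors.

## 1. Introduction

This paper gives a simpler proof of the main theorem, Theorem 2.5, of Dennis and Walker (1983). That theorem says how fast, and for how long, an inaccurately implemented quasi-Newton method improves a good approximate solution. It applies to methods with memory, such as Broyden's, in which an error made in one matrix is passed on to its successors. Our references are to the numbering of the 1983 report.

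Moler (1967), Lancaster (1966), and Ypma (1983) studied related questions for iterative refinement and Newton-like methods. Later error analyses of Newton's method include those of Tisseur (2001), Kelley (2023), and Brisebarre, Carrino, Mary and Riccietti (2026). Kjelgaard Mikkelsen, López-Villellas and García-Risueño (2023) obtain a particularly short argument by comparing the computed step with the Newton step, and we too compare steps. These later analyses start from bounds on the error in the matrix or the step at each iteration. In the theorem considered here, the bound on the matrices must be deduced from the update rule. The only earlier proof of the full theorem that we know is Dennis and Walker's own.

We keep their setting.

**Problem.** For a given $F:\Omega\subseteq\mathbb R^n\to\mathbb R^n$, locate a point $x_*\in\Omega$ with

$$F(x_*)=0. \tag{1.1}$$

Throughout, $|\cdot|$ stands both for a vector norm and for the operator norm it induces.

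**The standard hypothesis.** The set $\Omega$ is open and convex, $F$ is differentiable on $\Omega$, and $x_*\in\Omega$ solves (1.1). The matrix $J=F'(x_*)$ is nonsingular, and for some $\gamma\ge0$ and $p\in(0,1]$,

$$|F'(x)-J|\le\gamma|x-x_*|^p\qquad(x\in\Omega).$$

In exact arithmetic, the methods take the form

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}\in U(x_k,B_k). \tag{1.2}$$

The update function $U$ assigns a nonempty set of matrices to each pair near $(x_*,B_*)$. Here $B_*$ is a fixed nonsingular approximation of $J$, which need not equal $J$.

The original proof has two parts, and we simplify both.

The first part estimates one step. Dennis and Walker use a Neumann series and five identities for perturbed inverses, their (2.4)–(2.8). They bound two of these inverses and substitute the resulting expansion into the error equation. We instead measure a step by its distance from an ideal step, plus a bound on the length of that ideal step. Each matrix perturbation then costs one scalar factor, by the triangle inequality.

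The second part controls the matrices. They unroll the deterioration inequality into a sum of doubly indexed products, their (2.13). We add a multiple of $|x_k-x_*|^p$ to the matrix error. This absorbs the additive deterioration term, and the induction needs only the preceding iterate.

Both devices have antecedents. Moving a small multiple of the unknown to the left side of an inequality is standard in perturbation theory for linear systems (see Higham (2002), Section 7.1). Error measures chosen so that successive errors combine simply appear in Olver (1978) and Ziv (1982). The joint induction on iterates and matrices goes back to Broyden, Dennis and Moré (1973), and a weighted sum of a matrix error and an iterate error is used, for example, by Rodomanov and Nesterov (2021). Our contribution is to arrange these ideas so that they give exactly the constants of the theorem.

Section 2 contains the complete proof. Section 3 recovers the rate for stationary linear iterations.

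## 2. Proof of Local Improvement

Dennis and Walker model an implementation of (1.2) as follows.

**Iteration 2.1.** Starting from $x_0$ and $B_0$, for $k=0,1,\dots$:

- (2.1.i) The computed residual is $F_k=F(x_k)+N(x_k)$.
- (2.1.ii) If $k>0$, the computed matrix satisfies $B_k-M_k\in U(x_{k-1},B_{k-1})$.
- (2.1.iii) The computed step solves $(B_k+\Delta_k)s_k=-F_k$.
- (2.1.iv) The new point is $x_{k+1}=(I+\Gamma_k)(x_k+s_k)$, with $\Gamma_k$ diagonal.

Thus $N(x_k)$, $M_k$, $\Delta_k$ and $\Gamma_k$ are the errors of evaluation, updating, solution and addition. We write

$$\beta=|B_*^{-1}|,\qquad a=|B_*^{-1}J|.$$

One lemma is needed.

**Lemma 2.2.** *Assume the standard hypothesis, and let $|I-B_*^{-1}J|\le r_*$ and $\epsilon_F\ge0$. Suppose that $x\in\Omega$, that $B$ is nonsingular, and that*

$$|x-x_*|\le\epsilon,\qquad |B-B_*|\le\delta<1/\beta,\qquad |B^{-1}\Delta|\le\mu<1,\qquad |f-F(x)|\le\epsilon_F|F(x)|.$$

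*Put*

$$h=\frac{\gamma\epsilon^p}{p+1},\qquad w=\beta\,[\epsilon_F|J|+(1+\epsilon_F)h],\qquad \theta=(1-\mu)(1-\beta\delta).$$

*Then $(B+\Delta)s=-f$ has a unique solution, and*

$$|x+s-x_*|\le\rho\,|x-x_*|,\qquad\text{where}\quad \rho=r_*+\frac{w+(1-\theta)a}{\theta}. \tag{2.2}$$

**Proof.** If $(B+\Delta)z=0$, then $|z|=|B^{-1}\Delta z|\le\mu|z|$, so $z=0$. Hence $s$ exists and is unique.

Let $e=x-x_*$. On $[0,1]$, the derivative of $\lambda\mapsto F(x_*+\lambda e)-\lambda Je$ has norm at most $\gamma\lambda^p|e|^{p+1}$. Integration gives $|F(x)-Je|\le h|e|$, and so

$$\beta|f-Je|\le\beta\,[\epsilon_F(|J|+h)+h]\,|e|=w|e|.$$

We compare $s$ with $t=-B^{-1}f$, and $t$ with the ideal step $v=-B_*^{-1}Je$. By these definitions,

$$B(t-s)=\Delta s,\qquad B_*(v-t)=(f-Je)+(B-B_*)t. \tag{2.3}$$

Set $\ell(z)=a|e|+|z-v|$. Since $|v|\le a|e|$, we have $|z|\le\ell(z)$ for every $z$. The two identities (2.3) therefore give

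$$\ell(s)\le\ell(t)+\mu\,\ell(s),\qquad \ell(t)\le(a+w)|e|+\beta\delta\,\ell(t).$$

Thus $\theta\,\ell(s)\le(a+w)|e|$, which is to say $|s-v|\le(\rho-r_*)|e|$. Adding $|e+v|=|(I-B_*^{-1}J)e|\le r_*|e|$ proves (2.2). ∎

A scalar example, not needed below, shows that equality can hold in (2.2). With $e=x-x_*$, take

$$F(x)=(1+r_*)e+\frac{\gamma e|e|^p}{p+1},\qquad B_*=1,\qquad B=1-\delta,\qquad\Delta=-\mu B.$$

Then $a=1+r_*$. At $e=\epsilon$, choose $f=(1+\epsilon_F)F(x)=(a+w)\epsilon$. The step is $s=-(a+w)\epsilon/\theta$, and $e+s=-\rho\epsilon$.

We now state the theorem. Deterioration may be measured in any norm $\|\cdot\|$ on $\mathbb R^{n\times n}$, and $\eta$ is a constant such that $|A|\le\eta\|A\|$ for all $A$.

**Theorem 2.3 (Dennis and Walker).** *Assume the standard hypothesis, and let $B_*$ be nonsingular with $|I-B_*^{-1}J|\le r_*<1$. Let the update function $U$ be defined on a neighborhood $\mathcal N=\mathcal N_1\times\mathcal N_2$ of $(x_*,B_*)$, with $\mathcal N_1\subseteq\Omega$ and every matrix in $\mathcal N_2$ nonsingular. Suppose that, for some $\alpha_1,\alpha_2\ge0$,*

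$$\|B_+-B_*\|\le(1+\alpha_1\sigma^p)\|B-B_*\|+\alpha_2\sigma^p \tag{2.4}$$

*whenever $(x,B)\in\mathcal N$ and $B_+\in U(x,B)$, where*

$$\sigma=\max\{|x-x_*|,\ |x-B^{-1}F(x)-x_*|\}.$$

*Let $\epsilon_A,\epsilon_F,r_A\ge0$ and $0\le\mu<1$ satisfy*

$$r_0:=\frac{1+\epsilon_A}{1-\mu}\,(\epsilon_F\beta|J|+\mu a)+(1+\epsilon_A)r_*+r_A<1.$$

*Let $r\in[r_0,1)$ and $\epsilon_r,\delta_r\ge0$ be such that*

*(a) $\mathcal N$ contains every $(x,B)$ with $|x-x_*|\le\epsilon_r$ and $|B-B_*|\le\delta_r$;*

*(b) $\beta\delta_r<1$;*

*(c)*
$$r\ge r_0+\frac{(1+\epsilon_A)\beta}{(1-\mu)(1-\beta\delta_r)}\left[\frac{1+\epsilon_F}{p+1}\,\gamma\epsilon_r^p+(a+\epsilon_F\beta|J|)\,\delta_r\right].$$

*Consider Iteration 2.1 with $|x_0-x_*|\le\epsilon_r$, $|B_0-B_*|\le\delta_r$, $|B_k^{-1}\Delta_k|\le\mu$ and $|\Gamma_k|\le\epsilon_A$. It is well defined, and*

$$|x_{k+1}-x_*|\le r|x_k-x_*|,\qquad|B_k-B_*|\le\delta_r, \tag{2.5}$$

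*for all $k$ before the first index, if any, at which one of these conditions fails:*

*(i) $\epsilon_A|x_*|\le r_A|x_k-x_*|$;*

*(ii) $|N(x_k)|\le\epsilon_F|F(x_k)|$;*

*(iii) if $k>0$, then*
$$\|B_0-B_*\|+\sum_{i=1}^k\|M_i\|+\frac{\alpha_2}{1-r^p}|x_0-x_*|^p\le\frac{\delta_r}{\tau\eta},$$

*where*
$$\tau=\prod_{i=0}^\infty\bigl(1+\alpha_1r^{pi}|x_0-x_*|^p\bigr).$$

**Remark 1.** Three symbols in the statement are garbled in our copy of the report, and we have read them as the report itself uses them. The bound $r_*$ is in the operator norm, as in its Lemma 2.4. The denominator in (iii) is $\tau\eta$, as in its Remark 2. The factors of $\tau$ are those of its (2.13), and the product converges because $r<1$. We also admit the endpoint $r=r_0$, with the convention $0^0=1$.

**Remark 2.** The quantity $\sigma$ in (2.4) involves the exact step, whereas (2.12) of the report evaluates it at the computed iterate. The exact step therefore needs its own bound. Below, a second use of Lemma 2.2 supplies it.

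**Proof.** Take $h,w,\theta,\rho$ from Lemma 2.2 with $\epsilon=\epsilon_r$ and $\delta=\delta_r$. Because

$$(1-\beta\delta_r)(\epsilon_F\beta|J|+\mu a)+\beta\,[(1+\epsilon_F)h+(a+\epsilon_F\beta|J|)\delta_r]=w+(1-\theta)a,$$

condition (c) says precisely that $(1+\epsilon_A)\rho+r_A\le r$. In particular, $\rho<1$.

Put $e_k=x_k-x_*$ and $\kappa=\alpha_2/(1-r^p)$, and define

$$V_k=\|B_k-B_*\|+\kappa|e_k|^p,\qquad S_k=V_0+\sum_{i=1}^k\|M_i\|.$$

Then (iii) reads $\eta\tau S_k\le\delta_r$. Let $\tau_k\in[1,\tau]$ be the product of the first $k$ factors of $\tau$. Our induction hypothesis is that $x_k$ and $B_k$ are defined and

$$|e_k|\le r^k|e_0|,\qquad V_k\le\tau_kS_k. \tag{2.6}$$

This holds for $k=0$. Assuming (2.6) and (i)–(iii) at $k$, we prove (2.5) at $k$ and (2.6) at $k+1$.

We have $|e_k|\le\epsilon_r$ and $|B_k-B_*|\le\delta_r$. The latter is assumed if $k=0$, and otherwise follows from $|B_k-B_*|\le\eta V_k\le\eta\tau S_k$. By (a), $(x_k,B_k)\in\mathcal N$, so $B_k$ is nonsingular and $B_{k+1}$ is defined. By (ii), Lemma 2.2 applies with $f=F_k$ and $\Delta=\Delta_k$. Hence $x_{k+1}$ is defined, and (i) gives

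$$|e_{k+1}|=|(I+\Gamma_k)(e_k+s_k)+\Gamma_kx_*|\le[(1+\epsilon_A)\rho+r_A]\,|e_k|\le r|e_k|.$$

This proves (2.5), and with it $|e_{k+1}|\le r^{k+1}|e_0|$.

The lemma also applies with $f=F(x_k)$ and $\Delta=0$. Since $\rho<1$, it shows that $\sigma=|e_k|$ at $(x_k,B_k)$. Using (2.4) and $\alpha_2+\kappa r^p=\kappa$, we obtain

$$
\begin{aligned}
V_{k+1}&\le(1+\alpha_1|e_k|^p)\|B_k-B_*\|+(\alpha_2+\kappa r^p)|e_k|^p+\|M_{k+1}\|\\
&\le(1+\alpha_1r^{pk}|e_0|^p)\,V_k+\|M_{k+1}\|\\
&\le\tau_{k+1}S_k+\|M_{k+1}\|\ \le\ \tau_{k+1}S_{k+1}.
\end{aligned}
$$

So (2.6) holds at $k+1$. ∎

## 3. Linear systems with a fixed matrix

Let $F(x)=Ax-b$ with $A$ nonsingular, and suppose that Iteration 2.1 uses the same nonsingular matrix $B$ at every step. The case $B=A$ is iterative refinement as modeled by Moler (1967). Dennis and Walker base their treatment of these iterations on the following consequence of the theorem, whose rate is their (3.2).

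**Corollary 3.1.** *Let $\epsilon_A,\epsilon_F,r_A\ge0$. Suppose that $|B^{-1}\Delta_k|\le\mu<1$ and $|\Gamma_k|\le\epsilon_A$ for all $k$, and that*

$$r_0=\frac{1+\epsilon_A}{1-\mu}\bigl(\epsilon_F|B^{-1}||A|+\mu|B^{-1}A|\bigr)+(1+\epsilon_A)|I-B^{-1}A|+r_A<1.$$

*Then, from any $x_0$, we have $|x_{k+1}-x_*|\le r_0|x_k-x_*|$ until condition (i) or (ii) of Theorem 2.3 first fails.*

**Proof.** In Theorem 2.3, take $B_*=B$, $r_*=|I-B^{-1}A|$ and $U\equiv\{B\}$. Let $\mathcal N_1=\mathbb R^n$, and let $\mathcal N_2$ be the set of nonsingular matrices. We may set $M_k=0$, $p=1$, $\gamma=\alpha_1=\alpha_2=\delta_r=0$, $\epsilon_r=|x_0-x_*|$ and $r=r_0$. Then (2.4) and (a)–(c) hold, and (iii) reads $0\le0$. ∎

The limiting accuracy follows at once. Suppose in addition that $\epsilon_A|x_*|>0$, that $r_A>0$, and that (ii) holds whenever (i) does. If (i) held for every $k$, the iterates would converge to $x_*$, contradicting (i). Hence some iterate satisfies $|x_k-x_*|/|x_*|<\epsilon_A/r_A$.
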